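# A chain rule and partial regularity for solutions to optimal control problems with state constraints of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smooth nonlinear optimal control problems with $k$ parameters and several state constraints of arbitrary orders are studied near a continuous reference control. Linear independence and second order conditions are imposed, and the constraints are inactive at both endpoints. Neither strict complementarity nor any structure of the contact sets is required. A linear-quadratic problem with a curvature term is shown to give a conservative Jacobian of the solutions and multipliers, so that the chain rule holds along every absolutely continuous path of parameters. The solutions are strictly differentiable outside a set of Hausdorff dimension at most $k-\frac12$. For a single constraint the bound is $k-1$, and it is sharp.

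**Keywords:** sensitivity analysis, nonlinear optimal control, higher order state constraints, strict differentiability, conservative Jacobian.

## 1. Introduction

Derivatives of optimal solutions with respect to a parameter are used to update controls, to follow homotopy paths and to tune parameters by gradient methods. In these applications the derivative is evaluated at many points, and the active constraints change from point to point. One therefore needs to know whether the sensitivity formula can be integrated along a path, and how often it is discontinuous.

For first order state constraints, Lipschitz stability is known without assumptions on the contact set (see Dontchev and Hager, 1998, and Malanowski, 2007). So is directional differentiability (see Malanowski, 1995 and 2011), whose proof rests on polyhedricity in the sense of Haraux (1977) and Mignot (1976). Malanowski (2011) points out two limits of this theory. Continuous differentiability is available only under strong structural assumptions, as in Bonnans and Hermant (2008). Moreover, the method does not apply to higher order constraints, where the cone is curved.

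For one second order constraint, Lipschitz stability was proved by Hermant (2009). The differentiability results of Malanowski and Maurer (2001) and Bonnans and Hermant (2007) cover higher orders, but require finitely many regular junction points. This requirement fails in simple third order problems (see Robbins, 1980). An abstract criterion for directional differentiability without polyhedricity is given in Christof and Wachsmuth (2020).

Directional differentiability does not settle the questions raised above. Even an everywhere differentiable Lipschitz function can have a derivative that is discontinuous on a set of positive measure. The appropriate notion is that of a *conservative Jacobian*, due to Bolte and Pauwels (2021). In finite dimensions such Jacobians are usually obtained from o-minimal definability (see Bolte et al., 2021, and, for predictive control, Zuliani, Balta and Lygeros, 2026). For elliptic obstacle problems, which correspond to order one, the related property of Newton differentiability is proved in Christof and Wachsmuth (2023). Example 2 below shows that, for order two, the solution map need be neither definable nor semismooth.

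We consider several constraints of arbitrary orders and a parameter $h\in\mathbb R^k$. The data are smooth, the reference control is continuous, and no constraint is active at the endpoints. We assume linear independence, the Legendre–Clebsch condition and positivity of the Hessian on a subspace. For every $h$ near the reference value, an equality constrained linear-quadratic problem defines a linear operator $\Lambda(h)$. Let $S(h)$ denote the solution together with its multiplier. We prove the following.

- Along every absolutely continuous path, $\frac{d}{ds}S(h(s))=\Lambda(h(s))\dot h(s)$ almost everywhere. The formula remains true if $\Lambda(h(s))$ is replaced by any limit of operators $\Lambda(h')$ as $h'\to h(s)$.
- Outside a set of Hausdorff dimension at most $k-\frac12$, the map $S$ is strictly differentiable, its derivative is $\Lambda$, and $\Lambda$ is continuous.
- For one constraint of any order, this set has dimension at most $k-1$. It is covered by countably many Lipschitz hypersurfaces if, in addition, the data are analytic. The same covering exists for any number of first order constraints.

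Section 2 contains an inequality for the cone of nonnegative functions, which takes the place of polyhedricity. In Section 3 we state the control problem and prove the stability properties that we need. The main results are in Section 4, and two examples are given in Section 5.

## 2. The cone of nonnegative functions

In this section $q\ge1$ is fixed and $Y=W^{q,2}(0,1)$. This space is an algebra, compactly embedded in $C^{q-1}[0,1]$. For $\psi\in Y$ and $\omega\in Y^*$, the product $\psi\omega$ is defined by $\langle\psi\omega,\chi\rangle=\langle\omega,\psi\chi\rangle$. The functional $\omega$ is *supported* in a compact set if it annihilates all functions vanishing near that set.

We start with an elementary form of spectral synthesis (see Adams and Hedberg, 1996, for the general theory).

LEMMA 1 *Let $\omega\in Y^*$ be supported in a compact set $P\subset(0,1)$, and let $\psi\in Y$ vanish on $P$.*

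(i) *If $\tau$ is isolated in $P$ and $\psi^{(j)}(\tau)=0$ for all $j<q$, then $\psi\omega=0$ near $\tau$.*

(ii) *If $\psi\omega=a_\tau\delta_\tau$ near each isolated point $\tau$ of $P$, and $\sum|a_\tau|<\infty$, then $\langle\omega,\psi\rangle=\sum a_\tau$.*

*Proof.* Let $P_0\subset P$ be a compact set on which $\psi,\dots,\psi^{(q-1)}$ vanish, and let $U_\epsilon$ be its $\epsilon$-neighborhood. Choose smooth functions $0\le\chi_\epsilon\le1$, equal to one near $P_0$ and to zero outside $U_\epsilon$, with $|\chi_\epsilon^{(j)}|\le C\epsilon^{-j}$ for $j\le q$. Each component of $U_\epsilon\setminus P_0$ has length at most $2\epsilon$ and an endpoint in $P_0$. Also, $\psi^{(q)}=0$ a.e. on $P_0$. The Poincaré inequality gives
$$\|\chi_\epsilon\psi\|_Y\le C\|\psi^{(q)}\|_{L^2(U_\epsilon\setminus P_0)}\to0.$$
The choice $P_0=\{\tau\}$ proves (i). By Rolle's theorem, we may also take for $P_0$ the set of accumulation points of $P$. Then $\langle\omega,(1-\chi_\epsilon)\psi\rangle=\sum(1-\chi_\epsilon(\tau))a_\tau$, and (ii) follows as $\epsilon\to0$. ∎

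We call $(y,\mu)$ a *complementary pair* if

- $y\in C^q[0,1]$ is nonnegative, and positive at $0$ and $1$;
- $\mu$ is a finite nonnegative measure whose support $N$ lies in $M:=\{y=0\}$;
- $\mu$ has no atoms when $q=1$.

Note that $\dot y=0$ on $M$. Convergence of such pairs means convergence of the functions in $C^q$ and weak* convergence of the measures.

Let $I$ be the set of isolated points of $N$, which is empty if $q=1$. Split it into $I^+=\{\tau\in I\mid\ddot y(\tau)>0\}$ and $I^0=I\setminus I^+$. Define
$$\mathcal C(z,\psi)=\sum_{\tau\in I^+}\frac{\mu\{\tau\}}{\ddot y(\tau)}\,\dot z(\tau)\dot\psi(\tau),\tag{1}$$
$$Z=\{z\in Y\mid z=0\text{ on }N,\ \ \dot z=0\text{ on }I^0,\ \ \mathcal C(z,z)<\infty\}.\tag{2}$$
For finitely many touch points, (1) is the known curvature term (see Kawasaki, 1988, and Bonnans and Hermant, 2009). We say that $(z,\nu)\in Y\times Y^*$ is *tangent* at $(y,\mu)$ if
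$$z\in Z\quad\text{and}\quad\langle\nu,\psi\rangle=-\mathcal C(z,\psi)\quad\text{for all }\psi\in Z.\tag{3}$$

LEMMA 2 *Let $z\in Z$. The pair $(z,\nu)$ is tangent if and only if $\nu$ is supported in $N$ and, for each $\tau\in I$, there are numbers $a_\tau,b_\tau$ such that*
$$\langle\nu,\psi\rangle=a_\tau\psi(\tau)+b_\tau\dot\psi(\tau),\qquad b_\tau\ddot y(\tau)=-\mu\{\tau\}\dot z(\tau)\tag{4}$$
*for all $\psi$ supported near $\tau$.*

*Proof.* If (3) holds, then $\nu$ annihilates functions vanishing near $N$. It also annihilates functions supported near $\tau\in I$ with $\psi(\tau)=\dot\psi(\tau)=0$. This gives the first relation in (4). The second follows from (3) on $I^+$, and both its sides vanish on $I^0$.

Conversely, for $\psi\in Z$, (4) gives $\psi\nu=b_\tau\dot\psi(\tau)\delta_\tau$ near $\tau\in I$. These coefficients vanish on $I^0$, and on $I^+$ they are the terms of the absolutely convergent series $-\mathcal C(z,\psi)$. Lemma 1 yields (3). ∎

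We treat difference quotients and tangent pairs together. Let $(\zeta_n,\omega_n)$ converge weakly to $(\zeta,\omega)$ in $Y\times Y^*$. We call it a *sequence of variations* at $(y,\mu)$ if there are complementary pairs $(y_n,\mu_n)$ and $(\tilde y_n,\tilde\mu_n)$, both converging to $(y,\mu)$, for which one of the following holds:

(a) $(\zeta_n,\omega_n)=(\tilde y_n-y_n,\tilde\mu_n-\mu_n)/s_n$, where $s_n\to+0$;

(b) $(\tilde y_n,\tilde\mu_n)=(y_n,\mu_n)$, and $(\zeta_n,\omega_n)$ is tangent at this pair.

LEMMA 3 *For a sequence of variations, $\omega$ is supported in $M$, $\zeta\in Z$, and*
$$\limsup\,\langle\omega_n,\zeta_n\rangle\le-\mathcal C(\zeta,\zeta).\tag{5}$$
*Moreover, let $\tau$ be a zero of $y$ of exact order $d$, where $2\le d\le q$, and put $p_\tau(t)=y^{(d)}(\tau)(t-\tau)^{d-1}/(d-1)!$. Then*
$$p_\tau\,\omega=-\mu\{\tau\}\dot\zeta(\tau)\,\delta_\tau\quad\text{near }\tau.\tag{6}$$

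*Proof.* The zeros of $y_n$ and $\tilde y_n$ eventually lie in any given neighborhood of $M$. Hence $\omega$ is supported in $M$. In case (a),
$$-\langle\omega_n,\zeta_n\rangle=s_n^{-2}\Big(\int\tilde y_n\,d\mu_n+\int y_n\,d\tilde\mu_n\Big).\tag{7}$$
The left side is bounded, so $\int|\zeta_n|\,d\mu_n=O(s_n)$. In case (b) the last integral is zero. Thus $\zeta=0$ on $N$. In both cases $\langle\omega_n,\zeta_n\rangle\le0$, which completes the proof for $q=1$.

Let $q\ge2$, fix $\epsilon>0$ and put $a=|\ddot y|+\epsilon$. We claim that, for large $n$,
$$-\langle\omega_n,\zeta_n\rangle\ge\frac12\int\frac{\dot\zeta_n^2}{a}\,d(\mu_n+\tilde\mu_n).\tag{8}$$
In case (a), take $t\in\operatorname{supp}\mu_n$ and $\sigma=-s_n\dot\zeta_n(t)/a(t)$. Then $y_n(t)=\dot y_n(t)=0$, and $\sigma\to0$ uniformly in $t$. By Taylor's formula,
$$0\le\tilde y_n(t+\sigma)\le\tilde y_n(t)+\sigma s_n\dot\zeta_n(t)+\tfrac12a(t)\sigma^2=\tilde y_n(t)-\frac{s_n^2\dot\zeta_n(t)^2}{2a(t)}.$$
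The same estimate holds with the two pairs interchanged, and (7) gives (8). In case (b), Rolle's theorem and (2) show that $\dot\zeta_n$ vanishes on $\operatorname{supp}\mu_n$, except at isolated points where $0<\ddot y_n\le a$. So (8) follows from (3).

Let $n\to\infty$ and then $\epsilon\to0$ in (8). We obtain $\dot\zeta=0$ on $I^0$, finiteness of $\mathcal C(\zeta,\zeta)$, and (5).

To prove (6), take a small interval $V$ around $\tau$ on whose closure $y^{(d)}\ne0$. For large $n$, each of $y_n,\tilde y_n$ has at most $d/2$ zeros in $V$, since all zeros are multiple. These zeros tend to $\tau$.

Let $p_n$ be the Hermite interpolation polynomial of $\dot y_n$, of degree at most $d-1$, with $d$ nodes tending to $\tau$. In case (a) include among the nodes all zeros of $y_n$ and $\tilde y_n$ in $V$. In case (b) include each zero of $y_n$ in $V$ twice. Since $\dot y_n\to\dot y$ in $C^{d-1}$, Newton's divided difference formula shows that $p_n\to p_\tau$. For smooth $\chi$ supported in $V$,
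$$\langle\omega_n,\chi p_n\rangle=-\int\chi\dot\zeta_n\,d\tilde\mu_n.$$
In case (a) this holds because $\dot y_n=0$ on $\operatorname{supp}\mu_n$ and $\dot y_n=-s_n\dot\zeta_n$ on $\operatorname{supp}\tilde\mu_n$. In case (b) it follows from (4). Passing to the limit gives (6). ∎

The limit of a sequence of variations need not be tangent. It is tangent, however, if the base point is fixed and the support of the measure neither spreads nor splits.

LEMMA 4 *Let* (a) *hold with $(y_n,\mu_n)=(y,\mu)$. Suppose that, for every open interval $V$ with rational endpoints and each $l\in\{0,1\}$,*
$$\#(N\cap V)\le l\quad\Longrightarrow\quad\#(\operatorname{supp}\tilde\mu_n\cap V)\le l\ \text{ for large }n.$$
*Then $(\zeta,\omega)$ is tangent at $(y,\mu)$.*

*Proof.* By Lemma 3, $\zeta\in Z$. The case $l=0$ shows that $\omega$ is supported in $N$. Near $\tau\in I$, the case $l=1$ gives $\tilde\mu_n=\alpha_n\delta_{\tau_n}$, with $\alpha_n\to\mu\{\tau\}>0$ and $\tau_n\to\tau$. Testing $\omega_n$ with localized versions of $1$ and $t-\tau$, we see that the limits
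$$a_\tau=\lim\frac{\alpha_n-\mu\{\tau\}}{s_n},\qquad b_\tau=\lim\frac{\alpha_n(\tau_n-\tau)}{s_n}$$
exist. This gives the first relation in (4). The second follows from $\dot y(\tau_n)+s_n\dot\zeta_n(\tau_n)=0$. Now apply Lemma 2. ∎

We say that $z\in Y$ *preserves the contacts* of $y$ if, for $0\le j<q$ and all $t$,
$$y(t)=\dot y(t)=\dots=y^{(j+1)}(t)=0\quad\Longrightarrow\quad z^{(j)}(t)=0.\tag{9}$$
For $j=0$ this says that $z=0$ on $M$. By Rolle's theorem, the conditions with $j\ge1$ then need to be checked only at isolated points of $M$.

PROPOSITION 1 *Let $(z,\nu)$ be tangent at $(y,\mu)$, and let $z$ preserve the contacts of $y$. Then every sequence of variations at $(y,\mu)$ satisfies*
$$\limsup\,\langle\omega_n-\nu,\zeta_n-z\rangle\le0.$$

*Proof.* We first show that
$$\langle\omega,z\rangle=-\mathcal C(\zeta,z).\tag{10}$$
Let $\tau$ be isolated in $M$. If $y^{(j)}(\tau)=0$ for all $j\le q$, then $z\omega=0$ near $\tau$, by (9) and Lemma 1(i).

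Otherwise, $\tau$ is a zero of exact order $d$ with $2\le d\le q$. By (9), the Taylor polynomial of $z$ at $\tau$ of degree $q-1$ is divisible by $p_\tau$. Lemma 1(i) and (6) give
$$z\omega=-\frac{z^{(d-1)}(\tau)}{y^{(d)}(\tau)}\,\mu\{\tau\}\dot\zeta(\tau)\,\delta_\tau\quad\text{near }\tau.$$
If $d>2$, the coefficient is zero, because either $\mu\{\tau\}=0$ or $\tau\in I^0$. If $d=2$ and $\mu\{\tau\}>0$, it is the corresponding term of $-\mathcal C(\zeta,z)$. Every point of $I^+$ is isolated in $M$, so Lemma 1(ii) with $P=M$ proves (10).

Combining (3), (5) and (10), we get
$$\limsup\,\langle\omega_n-\nu,\zeta_n-z\rangle\le-\mathcal C(\zeta,\zeta)+2\mathcal C(\zeta,z)-\mathcal C(z,z)\le0.\qquad∎$$

## 3. Optimal control problem

For $h\in\mathbb R^k$, consider the following problem with vector-valued state $x$ and control $u$:
$$(\mathrm O)_h\qquad\begin{array}{l}\displaystyle\min_{u\in L^\infty}\ \int_0^1g(x(t),u(t),h)\,dt\quad\text{subject to}\\[2mm]\dot x=f(x,u,h),\quad x(0)=0,\\[1mm]\varphi_i(x(t),h)\ge0,\quad t\in[0,1],\quad i=1,\dots,r.\end{array}$$
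Time-dependent data are covered by adding time to the state. Put $\varphi_i^0=\varphi_i$ and $\varphi_i^{j+1}=D_x\varphi_i^j\,f$. Assume:

(A1) The data are of class $C^\infty$. There are integers $q_i\ge1$ such that $\varphi_i^j$ does not depend on $u$ for $j<q_i$.

Write $w=(u,h)$, and let $x[w]$, $J(w)$ and $G(w)=(\varphi_i(x[w],h))_i$ be the state, the cost and the constraint function. From now on,
$$Y=\prod_iW^{q_i,2}(0,1),\qquad W=L^2\times\mathbb R^k.$$
The $j$-th time derivative of $G_i(w)$ is $\varphi_i^j(x,u,h)$ for $j\le q_i$. Hence $DG(w)$ extends to a bounded operator $W\to Y$, which is norm continuous in $w\in L^\infty\times\mathbb R^k$. The same holds for $Dx[w]:W\to W^{1,2}$. We write $\Phi=D_uG(w)$.

For a vector $\mu$ of nonnegative measures, the Lagrangian is $L(w,\mu)=J(w)-\langle\mu,G(w)\rangle$. A *stationary point* of $(\mathrm O)_h$ is a pair $(u,\mu)$ with
$$G(w)\ge0,\qquad\langle\mu,G(w)\rangle=0,\qquad D_uL(w,\mu)=0.$$
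Introduce the Hamiltonian and the adjoint state in the indirect form:
$$\eta_i(t)=\mu_i((t,1]),\qquad\mathcal H=g+pf-\sum_i\eta_i\varphi_i^1,\qquad-\dot p=D_x\mathcal H,\quad p(1)=0.$$
Then $D_uL=D_u\mathcal H$. Of the functions $\eta_i$, this derivative involves only $\eta^\circ:=(\eta_i)_{q_i=1}$. With $\xi=Dx[w](v,e)$, the Hessian $Q=D^2_{ww}L(w,\mu)$ is given by
$$Q((v,e),(v,e))=\int_0^1D^2_{(x,u,h)}\mathcal H\,(\xi,v,e)^2\,dt-\sum_i\mu_i([0,1])D^2_{hh}\varphi_i(0,h)e^2.\tag{11}$$
In the arguments of $Q$ we abbreviate $(v,0)$ to $v$.

Reference values carry a hat. We denote by $\widehat M_i$ the zero set of $G_i(\widehat w)$ and by $\widehat N_i$ the support of $\widehat\mu_i$. Assume:

(A2) $(\widehat u,\widehat\mu)$ is a stationary point of $(\mathrm O)_{\widehat h}$, the control $\widehat u$ is continuous, and $\widehat M_i\subset(0,1)$ for all $i$.

(A3) For each $t$, the vectors $D_u\varphi_i^{q_i}(\widehat x(t),\widehat u(t),\widehat h)$ with $t\in\widehat M_i$ are linearly independent.

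(A4) $D^2_{uu}\widehat{\mathcal H}(t)$ is positive definite, uniformly in $t$.

(A5) $\widehat Q(v,v)>0$ for every $v\in L^2\setminus\{0\}$ such that $(\widehat\Phi v)_i=0$ on $\widehat N_i$ for all $i$.

Taking jumps in the equation $D_u\widehat{\mathcal H}=0$ and using (A3), we see that $\widehat\mu_i$ has no atoms if $q_i=1$.

Neighborhoods of $(w,\mu)$ refer to the norm of $L^\infty\times\mathbb R^k$ and the weak* topology of nonnegative measures. Suppose that $(w_n,\mu_n)\to(w,\mu)$ and that the components of $\mu$ with $q_i=1$ have no atoms. Then $\eta_n\to\eta$ boundedly a.e., while $\eta_n^\circ$, $x_n$ and $p_n$ converge uniformly. The terms of (11) containing $\eta_i$ with $q_i\ge2$ involve only $\xi$ and $e$. Therefore *$Q$ is norm continuous at such a point*, as a bilinear form on $W$.

Below, squares of vector functions are taken componentwise.

LEMMA 5 *Let* (A1)–(A5) *hold. There are constants $\gamma,\rho,\delta,C>0$, compact sets $T_i\subset(0,1)$ and a convex neighborhood $\mathcal O$ of $(\widehat w,\widehat\mu)$ with the following properties.*

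(i) *On $\mathcal O$, the zeros of $G_i(w)$ lie in $\operatorname{int}T_i$, and there is a linear map $R:Y\to L^2$ with $\|R\|\le C$ and $(\Phi R\psi)_i=\psi_i$ on $T_i$. Consequently,*
$$\|\omega\|_{Y^*}\le C\|\Phi^*\omega\|_2\quad\text{if each }\omega_i\text{ is supported in }\operatorname{int}T_i.\tag{12}$$

(ii) *On $\mathcal O$,*
$$Q(v,v)+\rho\langle\mu,(\Phi v)^2\rangle\ge\gamma\|v\|_2^2\quad\text{for all }v\in L^2.\tag{13}$$

(iii) *$D^2_{uu}\mathcal H\ge\gamma$ within distance $\delta$ of the reference curve $(\widehat x,\widehat u,\widehat p,\widehat\eta^\circ,\widehat h)$.*

*Estimates* (12) *and* (13) *remain true if $Q$ and $\Phi$ are replaced by their averages over a segment in $\mathcal O$.*

*Proof.* Choose finite unions of open intervals $V_i\supset\widehat M_i$, with closures in $(0,1)$, such that (A3) holds uniformly with $V_i$ in place of $\widehat M_i$. Let $T_i\subset V_i$ be a compact neighborhood of $\widehat M_i$, and let $\chi_i\in C_c^\infty(V_i)$ equal one on $T_i$.

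We construct $v=\widehat R\psi$ forward in time. On a component $(a,a')$ of $V_i$, prescribe
$$(\widehat\Phi v)_i=\chi_i\psi_i+(1-\chi_i)\pi_a,$$
where $\pi_a$ is the Taylor polynomial of $(\widehat\Phi v)_i$ at $a$ of degree $q_i-1$. This polynomial is determined by $\xi(a)$. The prescription amounts to fixing $D_x\varphi_i^{q_i}\xi+D_u\varphi_i^{q_i}v$ for $t\in V_i$. The least norm solution $v(t)$ of these equations is an affine feedback in $\xi(t)$ with bounded gain. So $\widehat R$ is bounded. For $\Phi$ near $\widehat\Phi$, take $R=\widehat R(\mathrm{Id}+(\Phi-\widehat\Phi)\widehat R)^{-1}$.

If (13) failed at the reference point for all constants, there would be unit vectors $v_n\rightharpoonup v$ with $\widehat Q(v_n,v_n)+n\langle\widehat\mu,(\widehat\Phi v_n)^2\rangle\le1/n$. By (A4), $\widehat Q$ is weakly lower semicontinuous, so (A5) forces $v=0$. Then $\xi_n\to0$ uniformly, and (A4) gives $\liminf\widehat Q(v_n,v_n)>0$, a contradiction.

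The estimate persists, with a smaller $\gamma$, under small norm perturbations of $Q$ and $\Phi$. It also persists under weak* perturbations of $\mu$, since $\widehat\Phi$ is compact into $C[0,1]^r$. Finally, (iii) follows from (A4). ∎

Put $\mathcal X=W^{1,2}\times L^2\times Y^*$.

PROPOSITION 2 *Let* (A1)–(A5) *hold and let $\mathcal O$ be sufficiently small. For each $h$ in an open ball $H$ around $\widehat h$, there is exactly one stationary point with $(u_h,h,\mu_h)\in\mathcal O$. It satisfies* (A2)–(A5)*, and $u_h$ is a local solution which is Lipschitz in time. The maps*
$$S(h):=(x_h,u_h,\mu_h)\in\mathcal X,\qquad y_h:=G(u_h,h)\in Y$$
*are Lipschitz on $H$. The map $h\mapsto u_h$ is continuous into $L^\infty$, and the complementary pairs $(y_{h,i},\mu_{h,i})$ depend continuously on $h$.*

*Proof. Step 1: regularity in time.* Consider a stationary point in $\mathcal O$. By Lemma 5(iii), $u(t)$ is the unique minimizer of $\mathcal H$ in a fixed ball around $\widehat u(t)$. Since $\eta$ has one-sided limits, so does $u$. If $u(t+)\ne u(t-)$, we add the two strict inequalities expressing minimality and get
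$$\sum_i\mu_i\{t\}\big(\dot y_i(t+)-\dot y_i(t-)\big)<0.$$
This is impossible, because $\dot y_i(t+)\ge0\ge\dot y_i(t-)$ at a zero of $y_i$. Thus $u$ is continuous and (A2)–(A5) hold. In particular, $\eta^\circ$ is continuous.

Lipschitz continuity follows by the argument of Hager (1979); see also Bonnans (2010). Let $c(t)=\{i\mid q_i=1,\ y_i(t)=0\}$. Times $t<t'$ are called compatible if $c(t)=c(t')\supset c(\sigma)$ for all $\sigma\in[t,t']$. By Theorem 2.1 in Hager (1979), a continuous function on an interval is Lipschitz if it satisfies a uniform Lipschitz estimate for compatible times.

At two compatible times we have $D_u\mathcal H=0$ and $\varphi_i^1=0$ for $i\in c(t)$, and the other components of $\eta^\circ$ coincide. By (A3) and (A4), this system has a nonsingular Jacobian in $(u,(\eta_i)_{i\in c(t)})$. Since $x$ and $p$ are Lipschitz, the required estimate holds near each point of $[0,1]$.

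*Step 2: stability and uniqueness.* Let $(w,\mu)$ and $(w',\mu')$ be stationary points in $\mathcal O$. Denote differences by $\Delta$ and averages over the joining segment by bars. Then
$$\overline Q(\Delta w,v)=\langle\Delta\mu,\overline\Phi v\rangle\ \text{ for all }v\in L^2,\qquad\Delta y=\overline{DG}\,\Delta w.\tag{14}$$
By (12), $\|\Delta\mu\|_{Y^*}+\|\Delta y\|_Y\le C\|\Delta w\|_W$. Taking $v=\Delta u$ and using (13), we obtain
$$\gamma\|\Delta u\|_2^2\le\langle\Delta\mu,\Delta y\rangle+\rho\langle\mu,(\Delta y)^2\rangle+C|\Delta h|\,\|\Delta w\|_W.$$
Complementarity gives $\langle\Delta\mu,\Delta y\rangle=-\sum_i\int|\Delta y_i|\,d(\mu_i+\mu_i')$. If $\mathcal O$ is small, then $\|\Delta y\|_\infty\le1/\rho$, so the first two terms on the right have a nonpositive sum. The Lipschitz estimates and uniqueness follow.

As $h'\to h$, the measures converge weak*, since their masses are bounded. Hence $x$, $p$ and $\eta^\circ$ converge uniformly. By Lemma 5(iii) so does $u$, and therefore $y_i$ converges in $C^{q_i}$.

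*Step 3: existence.* Put $L_\rho(w)=L(w,\widehat\mu)+\frac\rho2\langle\widehat\mu,G(w)^2\rangle$, so that $D_uL_\rho(\widehat w)=0$. Near $\widehat w$, the function $G_i(w)$ is small on $\widehat N_i$. Hence $D^2_{uu}L_\rho\ge\gamma/2$ by (13), and $J\ge L_\rho$ at feasible points. For some small $\delta_0>0$ we thus have
$$J(u,h)\ge J(\widehat w)+\tfrac\gamma4\|u-\widehat u\|_2^2-C|h-\widehat h|\tag{15}$$
whenever $G(u,h)\ge0$, $\|u-\widehat u\|_\infty\le\delta_0$ and $|h-\widehat h|\le\delta_0$. In particular, $\widehat u$ is a local solution. By Step 1, the same argument applies to every stationary point in $\mathcal O$.

Let $U_l$ be the set of step functions on the $l$-th dyadic partition which are bounded by $\delta_0$. By Lemma 5(i), density and scaling, there is $\bar v\in U_{l_0}$ with $\widehat y+\widehat\Phi\bar v>0$ on $[0,1]$. For a large constant $C$ and $h$ near $\widehat h$, the control $\widehat u+C|h-\widehat h|\bar v$ is feasible. So $(\mathrm O)_h$, restricted to $\widehat u+U_l$, has a solution for $l\ge l_0$.

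Take such solutions $u_n$ for any $h_n\to\widehat h$ and $l_n\to\infty$. By (15), $u_n\to\widehat u$ in $L^2$, and so
$$G(w_n)+D_uG(w_n)(\widehat u+\bar v-u_n)\to\widehat y+\widehat\Phi\bar v>0\quad\text{uniformly}.$$
This linearized Slater condition provides bounded multipliers $\mu_n$. Their weak* cluster points are multipliers for $\widehat u$, and equal $\widehat\mu$ by (12). It follows that $x_n,p_n,\eta_n^\circ$ converge uniformly to their reference values.

On a cell of the partition where $u_n-\widehat u=c$, optimality gives
$$\int D_u\mathcal H(x_n,\widehat u+c,p_n,\eta_n,h_n)\,c\,dt\le0.$$
Lemma 5(iii) yields $\gamma|c|^2\le o(1)|c|$, uniformly over the cells. Thus $u_n\to\widehat u$ in $L^\infty$.

Consequently, for $h$ near $\widehat h$ and all large $l$, the restricted solutions and multipliers lie in a small closed product neighborhood inside $\mathcal O$. The bound $\delta_0$ is inactive, so the cell averages of $D_u\mathcal H$ vanish.

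Fix $h$ and let $l\to\infty$. Along a subsequence, the states and adjoints converge uniformly and the measures converge weak*. At a continuity point $t$ of the limit $\eta$, every cluster value of the controls solves $D_u\mathcal H(x(t),\cdot,p(t),\eta(t),h)=0$. By Lemma 5(iii) this solution is unique. Hence the controls converge a.e., and the limit is a stationary point in $\mathcal O$. ∎

## 4. Sensitivity analysis

Throughout this section (A1)–(A5) hold and $h\in H$. We evaluate $Q$, $DG$ and $\Phi$ at $(u_h,h,\mu_h)$. The sets $M_i(h)$ and $N_i(h)$ belong to the pair $(y_{h,i},\mu_{h,i})$. The notions of Section 2 are used componentwise: $\mathcal C$ is the sum of the forms (1), and $Z$ is the product of the spaces (2).

For $e\in\mathbb R^k$, consider the linear-quadratic problem
$$(\mathrm{DO})_{h,e}\qquad\begin{array}{l}\displaystyle\min_{v\in L^2}\ \tfrac12Q((v,e),(v,e))+\tfrac12\mathcal C(z,z)\quad\text{subject to}\\[2mm]\dot\xi=D_xf\,\xi+D_uf\,v+D_hf\,e,\quad\xi(0)=0,\\[1mm]z:=D_x\varphi\,\xi+D_h\varphi\,e\in Z.\end{array}$$

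LEMMA 6 *Problem $(\mathrm{DO})_{h,e}$ has a unique solution $v$. Together with a multiplier $\nu\in Y^*$, it is the unique solution of*
$$Q((v,e),\cdot)=\Phi^*\nu\ \text{ on }L^2,\qquad z=DG(v,e),\qquad(z,\nu)\text{ is tangent at }(y_h,\mu_h).\tag{16}$$
*The pair $(v,\nu)$ is linear in $e$, and $\|v\|_2+\|\nu\|_{Y^*}\le C|e|$ uniformly in $h$.*

*Proof.* For $v_0=-R\,D_hG\,e$, the function $DG(v_0,e)$ vanishes near the contact sets. Hence the feasible set is $v_0+\{v'\mid\Phi v'\in Z\}$, and $\mathcal C(z,z)=\mathcal C(\Phi v',\Phi v')$ for $v=v_0+v'$. By (13) and Fatou's lemma, the subspace in braces is a Hilbert space for the inner product $Q(\cdot,\cdot)+\mathcal C(\Phi\cdot,\Phi\cdot)$. Existence, uniqueness, linearity and the bound on $v$ follow.

Define $\langle\nu,\psi\rangle=Q((v,e),R\psi)$. Testing the optimality condition with $R\psi$, for $\psi\in Z$, gives (3). Testing it with $v'-R\Phi v'$, for $v'\in L^2$, gives the first equation in (16). Conversely, (16) implies the optimality condition, and $\nu$ is unique by (12). ∎

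Using this solution, define
$$\Lambda(h)e=(\xi,v,\nu)\in\mathcal X,\qquad z_h[e]=z,$$
$$E(h)=\{e\in\mathbb R^k\mid z_{h,i}[e]\text{ preserves the contacts of }y_{h,i}\text{ for all }i\}.$$
The set $E(h)$ is a linear subspace. Recall that $S$ is *strictly differentiable* at $h$, with derivative $\Lambda(h)$, if
$$S(h'')-S(h')-\Lambda(h)(h''-h')=o(|h''-h'|)\quad\text{as }h',h''\to h.$$

THEOREM 1 *Let* (A1)–(A5) *hold and let $h\in H$.*

(i) *If $e\in E(h)$, then, in the norm of $\mathcal X$,*
$$\lim_{h'\to h,\ s\to+0}\frac{S(h'+se)-S(h')}{s}=\lim_{h'\to h}\Lambda(h')e=\Lambda(h)e.\tag{17}$$
*If $E(h)=\mathbb R^k$, then $S$ is strictly differentiable at $h$ and $\Lambda$ is continuous at $h$.*

(ii) *If $s\mapsto S(h+se)$ is differentiable at $0$, its derivative is $\Lambda(h)e$. If, in addition, $\ddot y_{h,i}>0$ at all isolated points of $M_i(h)$ whenever $q_i\ge2$, then $e\in E(h)$.*

*Proof.* (i) Let $h_n\to h$ and $s_n\to+0$. Let $(v_n,\zeta_n,\omega_n)$ be either the difference quotients of $(u,y,\mu)$ between $h_n$ and $h_n+s_ne$, or the solutions of (16) at $h_n$. These sequences are bounded. After passing to a subsequence, $(\zeta_n,\omega_n)$ is a sequence of variations. By (14), (16) and the norm continuity of $Q$ and $DG$,
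$$Q((v_n,e),\cdot)=\Phi^*\omega_n+o(1),\qquad\zeta_n=DG(v_n,e)+o(1).\tag{18}$$
Subtract (16), test with $v_n-v$ and use (13):
$$\gamma\|v_n-v\|_2^2\le\langle\omega_n-\nu,\zeta_n-z\rangle+\rho\langle\mu_h,(\zeta_n-z)^2\rangle+o(1).$$
By Proposition 1, the upper limit of the first term is nonpositive. The second tends to zero, since $\zeta_i=z_i=0$ on $N_i(h)$. Hence $v_n\to v$. The state components converge as well, and $\omega_n\to\nu$ by (12) and (18). This proves (17). The last assertion of (i) follows from Lipschitz continuity of $S$ and compactness of the unit sphere.

(ii) Let $(v,z,\nu)$ be the derivative of $(u,y,\mu)$. By Lemma 3, $z\in Z$. Fix a component and omit its index. If $\psi\ge0$ is smooth and vanishes on $N(h)$, then $s\mapsto\langle\mu_{h+se},\psi\rangle$ has a minimum at $0$. Thus $\langle\nu,\psi\rangle=0$.

Taking differences of such functions, we find that $\nu$ is supported in $N(h)$. In the same way, it annihilates smooth functions supported near $\tau\in I$ which have a double zero at $\tau$. This is the first relation in (4). The second is (6) with $d=2$ on $I^+$, and is trivial on $I^0$. So $(z,\nu)$ is tangent, and (18) gives (16).

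Finally, $y_{h+se}\ge0$ for both signs of $s$, so $z=0$ on $M(h)$. Under the additional assumption, this is all that (9) requires. ∎

REMARK 1 Suppose that $N_i(h)=M_i(h)$ for all $i$, and that the isolated contact points are nondegenerate as in (ii). Then $E(h)=\mathbb R^k$. Thus infinitely many touch points are no obstacle to strict differentiability.

It remains to show that directions outside $E(h)$ are rare. The key fact is that $\Lambda(h)$ acts as a derivative at *every* $h$, provided that the increments are restricted to suitable sets taken from one countable family.

Let $\mathcal A$ consist of all finite intersections of sets of two kinds: open balls with rational centers and radii, intersected with $H$, and the sets
$$\{h\in H\mid\#(N_i(h)\cap V)\le l\},$$
where $l\in\{0,1\}$ and $V$ is an open interval with rational endpoints.

LEMMA 7 *For every $h\in H$ and $\epsilon>0$, there is $A\in\mathcal A$ containing $h$ such that*
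$$\max_i\big\|y_{h',i}-y_{h,i}-z_{h,i}[h'-h]\big\|_{C^{q_i-1}}\le\epsilon|h'-h|\quad\text{for all }h'\in A.\tag{19}$$

*Proof.* Enumerate the members of $\mathcal A$ containing $h$ as $A_1,A_2,\dots$ If the lemma fails, there are points $h_n\in A_1\cap\dots\cap A_n$ which violate (19). Then $s_n:=|h_n-h|\to+0$.

Along a subsequence, $(h_n-h)/s_n\to e$, and the difference quotients of $(u,y,\mu)$ converge weakly to some $(v,\zeta,\omega)$. By Lemma 4, $(\zeta,\omega)$ is tangent. By (14), the limit solves (16), so $\zeta=z_h[e]$. The compact embeddings $W^{q_i,2}\subset C^{q_i-1}$ now contradict the choice of $h_n$. ∎

Call $(h,i,j,t)$ a *contact* if $j<q_i$, the function $y_{h,i}$ satisfies the premise of (9) at $t$, and either $j=0$ or $t$ is isolated in $M_i(h)$. Associate with it the linear functional
$$\ell(e)=z_{h,i}[e]^{(j)}(t).$$
Then $E(h)$ is the intersection of the kernels of these functionals over all contacts at $h$.

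The following decomposition is of the kind used for singular sets of convex functions (see Zajíček, 1979).

LEMMA 8 *Let $\epsilon>0$. Take $m=2$, or any integer $m\ge2$ if $r=1$. The contacts can be divided into countably many classes, each with a constant $K$, such that*
$$|\ell(h'-h)|\le2\epsilon|h'-h|+K|t'-t|^m\tag{20}$$
*for any two contacts $(h,i,j,t)$ and $(h',i,j,t')$ in one class. Here $\ell$ belongs to the first contact. One can take $K=0$ if all $q_i=1$, or if $r=1$ and the data are analytic.*

*Proof.* Label each contact by $i$, $j$, a set $A$ from Lemma 7, an integer Lipschitz constant $K$ of $y_{h,i}^{(j+1)}$, and a rational functional within distance $\epsilon/2$ of $\ell$. The constant $K$ exists because $u_h$ is Lipschitz in time. There are countably many labels. For two contacts with the same label, $|\ell-\ell'|\le\epsilon$, and (19) gives
$$\big|y_{h',i}^{(j)}(t)-\ell(h'-h)\big|\le\epsilon|h'-h|.\tag{21}$$
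The function $y_{h',i}^{(j)}$ has a double zero at $t'$. Therefore
$$|\ell(h'-h)|\le\epsilon|h'-h|+K|t'-t|^2,\tag{22}$$
which proves the general assertion.

If $j=0$, then (21) and $y_{h',i}\ge0$ give $\ell(h'-h)\ge-\epsilon|h'-h|$. Interchanging the contacts, we obtain (20) with $K=0$. This covers first order constraints.

Now let $r=1$ and $j\ge1$, so that $t$ is an isolated zero of $y_h$. Choose rationals $a<a'<t$ with $y_h>0$ on $[a,t)$. Put $\pi_h=p_h-\eta_hD_x\varphi$. On $[a,t)$,
$$\dot x=f,\qquad-\dot\pi=D_xg+\pi D_xf,\qquad D_ug+\pi D_uf=0.\tag{23}$$
By Lemma 5(iii), the last equation locally determines $u$ as a smooth function of $(x,\pi,h)$. Hence $y_h$ is smooth up to $t$ from the left. Its time derivatives are fixed smooth functions of $(x,u,\pi,h)$.

Let $d\le\infty$ be the order of vanishing of $y_h$ at $t$ from the left. Moving $a,a'$ closer to $t$ and increasing $K$, we can arrange that, for $\sigma\in[a,t)$,
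$$\begin{aligned}|y_h^{(j)}(\sigma)|&\le K(t-\sigma)^m&&\text{if }d=\infty,\\ |y_h^{(d-1)}(\sigma)|&\ge(t-\sigma)/K&&\text{if }d<\infty.\end{aligned}\tag{24}$$
Add $a,a',d$ to the label.

Suppose that $d=\infty$. For $t\le t'$, estimate (20) follows from (21) and from (24) for $h'$, even with $\epsilon$ in place of $2\epsilon$. For $t>t'$, interchange the contacts and use $|\ell-\ell'|\le\epsilon$. For analytic data this case cannot occur, since $y_h$ is analytic up to $t$ from the left and positive on $[a,t)$.

Suppose that $d<\infty$. Let $\Psi_h$ solve $\dot\Psi=D_xf\,\Psi$ with $\Psi(a)=\mathrm{Id}$. Let $\chi$ be smooth, zero on $[0,a]$ and one on $[a',1]$. The adjoint equation gives
$$\pi_h(a)=\int_a^1D_xg\,\Psi_h\,dt-\langle\mu_h,\chi D_x\varphi\,\Psi_h\rangle.$$
The $l$-th time derivative of $D_x\varphi\,\Psi_h$ is $D_x\varphi^l\,\Psi_h$ for $l\le q_1$. So this function is Lipschitz in $h$ with values in $W^{q_1,2}$. By Proposition 2, $\pi_h(a)$ is Lipschitz in $h$ within the class.

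Order the contacts so that $t\le t'$. Gronwall's inequality for (23) gives
$$\big|y_{h'}^{(d-1)}-y_h^{(d-1)}\big|\le C|h'-h|\quad\text{on }[a,t).$$
Since $y_h^{(d-1)}(t-)=0$, estimate (24) for $h'$ yields $|t'-t|\le KC|h'-h|$. Subdivide the class so that $K^2C|t'-t|\le\epsilon$ in each part. Then (22) gives (20) with $K=0$. ∎

For $1\le\kappa\le k$, put
$$\Sigma_\kappa=\{h\in H\mid\operatorname{codim}E(h)\ge\kappa\},\qquad\Sigma=\Sigma_1.$$
We can now prove the main result. Hausdorff dimension is denoted by $\dim$.

THEOREM 2 *Let* (A1)–(A5) *hold. Put $\alpha=0$ if $r=1$ or all $q_i=1$, and $\alpha=\frac12$ otherwise.*

(i) *At every $h\in H\setminus\Sigma$, the map $S$ is strictly differentiable with derivative $\Lambda(h)$, and $\Lambda$ is continuous. Moreover,*
$$\dim\Sigma_\kappa\le k-\kappa+\alpha\kappa,\qquad\text{and in particular}\quad\dim\Sigma\le k-1+\alpha.$$

(ii) *For every path $h:[0,1]\to H$ there is a set $B\subset[0,1]$ with $\dim B\le\alpha$ such that*
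$$\frac d{ds}S(h(s))=\Lambda(h(s))\dot h(s)=\lim_{h'\to h(s)}\Lambda(h')\dot h(s)\tag{25}$$
*at each $s\notin B$ where $\dot h(s)$ exists. For absolutely continuous paths,* (25) *holds almost everywhere.*

(iii) *If all $q_i=1$, or if $r=1$ and the data are analytic, then $B$ is countable, and $\Sigma_\kappa$ is covered by countably many Lipschitz graphs of dimension $k-\kappa$.*

*Proof.* The first assertion of (i) is contained in Theorem 1. For $h\in\Sigma_\kappa$, choose contacts at times $t_1,\dots,t_\kappa$ with independent functionals $\ell_1,\dots,\ell_\kappa$. Choose a coordinate projection $\Pi:\mathbb R^k\to\mathbb R^{k-\kappa}$ and an integer $C$ such that
$$|e|\le C\Big(|\Pi e|+\sum_l|\ell_l(e)|\Big)\quad\text{for all }e.$$
Apply Lemma 8 with $\epsilon=1/(4\kappa C)$. Group the points $h$ according to $\Pi$, $C$ and the classes of the chosen contacts. There are countably many groups, and within each of them
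$$|h'-h|\le2C|\Pi(h'-h)|+2CK\sum_l|t_l'-t_l|^m.\tag{26}$$
Divide $\Pi H$ into cubes of side $\sigma$, and divide the range of each $t_l$ into intervals of length $\sigma^{1/m}$. By (26), the group is covered by $O(\sigma^{-(k-\kappa)-\kappa/m})$ sets of diameter $O(\sigma)$. Thus $\dim\Sigma_\kappa\le k-\kappa+\kappa/m$. If $r=1$, let $m\to\infty$. If $K=0$, then (26) places each group in a Lipschitz graph.

For (ii), let $B$ be the set of $s$ at which $\dot h(s)$ exists and does not belong to $E(h(s))$. At all other points of differentiability, (25) follows from (17) and Lipschitz continuity of $S$.

For $s\in B$, choose a contact at $h(s)$, with time $t(s)$, such that $\ell(\dot h(s))\ne0$. There is an integer $n$ for which
$$|\ell(h(s')-h(s))|-\tfrac2n|h(s')-h(s)|\ge\tfrac1n|s'-s|\quad\text{if }|s'-s|\le\tfrac1n.$$
Apply Lemma 8 with $\epsilon=1/n$. Group the points of $B$ according to $n$ and the class of the contact, and subdivide the groups into sets of diameter at most $1/n$. In each of these countably many sets,
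$$|s'-s|\le nK|t(s')-t(s)|^m.$$
Such a set has dimension at most $1/m$, and contains at most one point if $K=0$. This proves (ii) and (iii). ∎

REMARK 2 For a $C^1$ path, (25) shows that the bounded function $\Lambda(h(s))\dot h(s)$ is continuous almost everywhere. It is therefore Riemann integrable, and
$$\sum_l\Lambda(h(s_l))\big(h(s_{l+1})-h(s_l)\big)\to S(h(1))-S(h(0))$$
along *every* sequence of partitions whose mesh tends to zero. The points where the contact structure changes need not be located.

We next apply Theorem 2 to bilevel problems. Let $\Theta:\mathcal X\times H\to\mathbb R$ be of class $C^1$, and put $\theta(h)=\Theta(S(h),h)$. Define the formal gradient $\vartheta(h)\in\mathbb R^k$ by
$$\langle\vartheta(h),e\rangle=D\Theta(S(h),h)(\Lambda(h)e,e).$$
Let $\mathcal D(h)$ be the convex hull of all limits of sequences $\vartheta(h_n)$ with $h_n\to h$. This map is locally bounded and has a closed graph.

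COROLLARY 1 *Let* (A1)–(A5) *hold. Then $\mathcal D$ is a conservative field for $\theta$. That is, along every absolutely continuous path in $H$ and for almost all $s$,*
$$\frac d{ds}\theta(h(s))=\langle b,\dot h(s)\rangle\quad\text{for all }b\in\mathcal D(h(s)).\tag{27}$$
*The same holds for Clarke's subdifferential $\partial\theta$.*

*Suppose that the iterates $h_{n+1}=h_n-s_n\vartheta(h_n)$ stay in a compact subset of $H$, where $s_n\to+0$ and $\sum s_n=\infty$. Then they have a cluster point $h^*$ with $0\in\mathcal D(h^*)$. If they avoid $\Sigma$, they have a cluster point with $0\in\partial\theta(h^*)$.*

*Proof.* Formula (27) follows from (25). Since $\vartheta=\nabla\theta$ outside the null set $\Sigma$, we have $\partial\theta\subset\mathcal D$.

The rest is the usual differential inclusion argument (see Benaïm, Hofbauer and Sorin, 2005). Interpolate the iterates linearly, with time steps $s_n$. A sequence of time shifts tending to infinity has a subsequence converging locally uniformly to a solution of $\dot h\in-\mathcal D(h)$ on $[0,\infty)$. This solution stays in the compact set of cluster points.

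If $0\notin\mathcal D(h)$ on that set, then $|\dot h|\ge c>0$ a.e. By (27), $\frac d{ds}\theta(h(s))=-|\dot h|^2\le-c^2$, which contradicts boundedness of $\theta$ on that set. If the iterates avoid $\Sigma$, the same argument applies with $\partial\theta$ in place of $\mathcal D$. ∎

## 5. Examples

The first example shows that strict differentiability in Theorem 2 cannot be replaced by continuous differentiability on an open set.

EXAMPLE 1 *For one first order constraint and $k=1$, the map $S$ can fail to be differentiable at every point of a prescribed countable set $\{c_l\}\subset(-1,1)$.*

Choose nonnegative functions $\beta,\chi,a_0\in C_c^\infty(0,1)$ such that $0\not\equiv\beta\le1$, $\chi=2$ near $\operatorname{supp}\beta$, $a_0\ge\ddot\chi$, and $a_0=0$ on $\operatorname{supp}\beta$. For $|s|\le2$, let $X_s\in W_0^{1,2}(0,1)$ minimize $\int(\frac12\dot X^2+a_0X)\,dt$ subject to $X\ge s\beta$. These solutions are bounded in $W^{2,\infty}$.

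For $s\le0$ we have $X_s=0$, with multiplier $a_0\,dt$. For $s>0$, the comparison principle gives $s\beta\le X_s\le\chi$. So $X_s$ vanishes near the endpoints and is not differentiable in $s$ at zero.

Place affinely rescaled copies of this problem on disjoint intervals in $(\frac14,\frac34)$, taking $s=h-c_l$ in the $l$-th copy. Multiply the copies by positive factors which decrease so fast that the sums of the data, $a(t)$ and $\psi(t,h)$, are smooth. Let $b\ge0$ be smooth, zero on $[\frac14,\frac34]$ and positive at $0$ and $1$. The sum of the copies of $X_{h-c_l}$ satisfies the optimality conditions of the strictly convex problem
$$\min\int_0^1\big(\tfrac12u^2+a(t)x\big)dt,\qquad\dot x=u,\quad x(0)=0,\quad x\ge\psi(t,h)-b(t).$$
Assumptions (A1)–(A5) hold for $|h|<1$, and the solution is not differentiable at any $c_l$. Adding parameters on which the data do not depend shows that the bound $k-1$ is attained.

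The second example shows that the chain rule cannot be deduced from semismoothness in the sense of Mifflin (1977).

EXAMPLE 2 *For one second order constraint, $S$ need not be semismooth.*

Let $b\in C^\infty[0,1]$ be positive except for $b(\frac12)=0$, and let its critical points accumulate at $\frac12$ from both sides. Consider, near $\widehat h=0$,
$$\min\tfrac12\int_0^1u^2dt,\qquad\ddot x=u,\quad x(0)=\dot x(0)=0,\quad x+b-h\ge0.$$
Assumptions (A1)–(A5) hold with $\widehat u=0$ and $\widehat\mu=0$.

The least norm control with $x(\frac12)\ge1$ is $v_*=24(\frac12-t)_+$, and it gives $\dot x(\frac12)=3$. For $h>0$, the control $u_h/h$ satisfies this point constraint. On the other hand, for each $\epsilon>0$, the control $(1+\epsilon)hv_*$ is feasible when $h$ is small. Hence $u_h/h\to v_*$ in $L^2$. The function $\theta(h)=\dot x_h(\frac12)$ therefore has right derivative $3$ at zero.

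For small $h>0$, we have $\mu_h\ne0$, and the contact points are close to $\frac12$. They satisfy $\dot b=-\dot x_h<0$, so none of them is a critical point of $b$. Suppose that $N(h)$ were a single point for all small $h>0$. This point would depend continuously on $h$, differ from $\frac12$ and tend to $\frac12$. It would then pass through critical points of $b$, which is impossible.

So $\#N(h_n)\ge2$ for some $h_n\to+0$. This property is open in $h$, and we may assume that $h_n\notin\Sigma$. The functions $z_{h_n}[1]=\xi_n-1$ are bounded in $W^{2,2}$ and have two zeros tending to $\frac12$. By Rolle's theorem,
$$\theta'(h_n)=\dot\xi_n(\tfrac12)\to0\ne3.$$
Thus $\theta$ is not semismooth at zero. In particular, it is neither a difference of convex functions nor definable in an o-minimal structure.

Three questions are not treated here: contact at the endpoints, one-sided derivatives in directions outside $E(h)$, and the optimality of the bound $k-\frac12$ for several constraints. The proof of the bound $k-1$ uses smoothness of the trajectory just before an isolated contact, and another active constraint can destroy that smoothness.
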